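# The Rank Gap of Convex Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ranks a tensor estimator regularized by the overlapped Schatten 1-norm can return. For matrices, the regularization path visits every rank. We show that for three or more modes of comparable size it skips almost all of them. With high probability, every denoising solution either has full rank in every mode, or has ranks at most the true ones up to a lower-order term. The path jumps between these two states at an explicit regularization constant. This yields a sharp signal-to-noise threshold for the existence of any nonzero rank-deficient solution, and conditions for exact rank recovery without truncation. The gap persists under random Gaussian design. In particular, from noiseless measurements the convex program returns either the true tensor or a tensor of full rank in every mode.

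## 1 Introduction

A Tucker decomposition summarizes a multi-way array by a small core and a few factors for each mode [6]. Classical algorithms need the numbers of factors as input. Convex tensor decomposition [4, 8, 12, 14] penalizes the average Schatten 1-norm of the unfoldings instead, so that one regularization constant selects all the ranks.

Tomioka, Suzuki, Hayashi and Kashima [15] bounded the error of this estimator for noisy decomposition and for random Gaussian design. They remarked that strong regularization typically gives a low-rank solution, and they left rank consistency open. Mu et al. [10] then proved that order $rn^{K-1}$ Gaussian measurements are necessary for $K$-way tensors of size $n$ and rank $r$. Zheng and Tomioka [20] showed that one unfolding reveals a rank-one factor at signal-to-noise ratio $n^{K/4}$, whereas the known guarantee for the overlapped norm needs $n^{(K-1)/2}$.

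Error bounds do not control the rank of an estimate, since an arbitrarily small perturbation can make it full. Rank consistency is understood for matrices [2], and general theories give sufficient conditions for identifying the true model [7, 17]. For a related sum of Schatten norms, Wang et al. [18] select the Tucker ranks by truncating the estimate afterwards. Tong et al. [16] argue that the overlapped penalty is inefficient at reducing rank and propose a replacement. To our knowledge, no earlier result describes the ranks along the whole path, including the regime in which estimation fails.

In this paper we ask: *can convex tensor decomposition overfit by a moderate number of components?* The Lasso and the matrix Schatten 1-norm do so routinely. We show that the overlapped norm cannot once $K\ge3$. For example, if the true ranks are bounded and $n$ is large, then one excess component in one mode forces full rank in all modes. The result needs no condition on the singular values of the signal.

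The reason is a conflict between two requirements. A rank-deficient mode must cancel the noise on its missing slices with no help from the other modes, which requires strong regularization. On the retained components, all $K$ penalties pull in nonnegatively correlated directions. At that strength of regularization, the noise has too little energy to resist them.

## 2 Notation

We consider real tensors of size $n_1\times\cdots\times n_K$, with $K\ge3$ and $n\le n_k\le\kappa n$. Put $N=\prod_kn_k$. The mode-$k$ unfolding of $W$ is $W_{(k)}$. Its column space is $\operatorname{col}_k(W)$ and its rank is $\operatorname{rank}_k(W)$. We say that $W$ has *full rank* if $\operatorname{rank}_k(W)=n_k$ for all $k$.

For matrices, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_\infty}$ are the nuclear and spectral norms. The overlapped Schatten 1-norm and its proximal map are
$$
\Omega(W)=\frac1K\sum_{k=1}^K\|W_{(k)}\|_{S_1},\qquad
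\operatorname{prox}_\lambda(Y)=\arg\min_W\ \tfrac12\|Y-W\|_F^2+\lambda\Omega(W).
$$
The dual norm satisfies $\Omega^*\le\|\cdot\|_F$. We have $W=\operatorname{prox}_\lambda(Y)$ exactly when $Y-W\in\lambda\,\partial\Omega(W)$. Both $\operatorname{prox}_\lambda$ and $I-\operatorname{prox}_\lambda$ are 1-Lipschitz.

The critical scale is the harmonic mean of the numbers $\sqrt{N/n_k}$:
$$
\ell=\frac{K\sqrt N}{\sum_k\sqrt{n_k}}\ \ge\ n^{(K-1)/2}.
$$

For subspaces $U_k\subseteq\mathbb R^{n_k}$, the *product projection* $P_U$ is the orthogonal projection onto $U_1\otimes\cdots\otimes U_K$. It does not increase $\Omega$. We write $P_W$ when $U_k=\operatorname{col}_k(W)$.

Let $\Gamma_k$ act on mode $k$ by the pseudo-inverse of $(W_{(k)}W_{(k)}^\top)^{1/2}$, and put $E_k=\Gamma_kW$. If $W_{(k)}=U\Sigma V^\top$ is a compact singular value decomposition, the mode-$k$ unfolding of $E_k$ is $UV^\top$. By [19], every $R\in\partial\Omega(W)$ has the form
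$$
R=\frac1K\sum_k(E_k+Z_k),\qquad \operatorname{col}_k(Z_k)\perp\operatorname{col}_k(W),\qquad\|(E_k+Z_k)_{(k)}\|_{S_\infty}\le1. \tag{1}
$$

**Lemma 1.** *Let $s_k=\operatorname{rank}_k(W)$ and $R\in\partial\Omega(W)$. Then*
$$
\|R\|_F\le\frac{\sqrt N}{\ell},\qquad P_WR=\frac1K\sum_kE_k,\qquad \|P_WR\|_F\ge\frac1K\Big(\sum_ks_k\Big)^{1/2}.
$$

*Proof.* The first claim follows from $\|E_k+Z_k\|_F\le\sqrt{n_k}$. The second follows from $P_WE_k=E_k$ and $P_WZ_k=0$. The operators $\Gamma_k$ commute and are positive semidefinite, so $\langle E_j,E_k\rangle=\langle W,\Gamma_j\Gamma_kW\rangle\ge0$. Together with $\|E_k\|_F^2=s_k$, this gives the third claim. ∎

The true tensor $W^*$ has ranks $r_k\le r$, where $r\ge1$. We write
$$
\omega=(r/n)^{1/4},\qquad W^0_\lambda=\operatorname{prox}_\lambda(W^*).
$$
Thus $W^0_\lambda$ is the solution computed from noiseless data. Our $\lambda$ equals the regularization constant of [15] multiplied by the number of observations.

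## 3 Theory

We first prove the gap under a deterministic condition on the noise. Section 3.2 verifies this condition and studies rank recovery. Section 3.3 treats random Gaussian design.

### 3.1 Main result

Let $Y=W^*+\sigma G$, $\hat W=\operatorname{prox}_\lambda(Y)$ and $s_k=\operatorname{rank}_k(\hat W)$. Let $\bar P$ be the product projection for the subspaces $\operatorname{col}_k(\hat W)+\operatorname{col}_k(W^*)$, and put $\eta=\sigma\|\bar PG\|_F$.

We begin by bounding the ranks through the size of the subgradient, an idea familiar from sparsity bounds for the Lasso [3].

**Lemma 2.** *We have $\hat W=\operatorname{prox}_\lambda(W^*+\sigma\bar PG)$ and $P_{W^*}W^0_\lambda=W^0_\lambda$. Moreover,*
$$
\|W^*-W^0_\lambda\|_F\le\lambda\sqrt r,\qquad \|\hat W-W^0_\lambda\|_F\le\eta,
$$
$$
\frac\lambda K\Big(\sum_ks_k\Big)^{1/2}\le\eta+\lambda\sqrt r. \tag{2}
$$

*Proof.* If a product projection fixes the data, it increases neither term of the proximal objective, so it fixes the minimizer. On the range of $\bar P$, which contains $\hat W$, the objectives for $Y$ and $\bar PY$ differ by a constant. This proves the two identities.

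The tensor $T=W^*-W^0_\lambda$ has ranks at most $r$ and $\Omega^*(T)\le\lambda$. Hence $\|T\|_F^2\le\lambda\Omega(T)\le\lambda\sqrt r\|T\|_F$. The two Lipschitz properties give $\|\hat W-W^0_\lambda\|_F\le\eta$ and $\|\bar PY-\hat W\|_F\le\eta+\lambda\sqrt r$. Since $\|P_{\hat W}(Y-\hat W)\|_F\le\|\bar PY-\hat W\|_F$, Lemma 1 gives (2). ∎

The only property of the noise that we need is that its energy is spread evenly over product subspaces.

**Assumption 1** (Evenly spread noise). *For all subspaces $U_k\subseteq\mathbb R^{n_k}$, of dimensions $u_k$,*
$$
\Big|\,\|P_UG\|_F-\Big(\prod_ku_k\Big)^{1/2}\Big|\le C_0\Big(n+n\sum_k\min(u_k,n_k-u_k)\Big)^{1/2}.
$$

From now on, $c$ and $C$ denote positive constants depending only on $K,\kappa,C_0$. If all $u_k\le u$, where $1\le u\le n$, the assumption gives
$$
\|P_UG\|_F\le C\sqrt{u^K+nu}\le C\ell u/\sqrt n. \tag{3}
$$

**Theorem 1** (Rank gap). *Suppose that $G$ satisfies Assumption 1 and that $1\le r\le cn$. For every $W^*$ with ranks $r_k\le r$ and all $\sigma,\lambda>0$, exactly one of the following holds.*

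**(F)** *The solution $\hat W$ has full rank, and $\lambda\le(1+C\omega)\,\sigma\ell$.*

**(L)** *For every $k$,*
$$
\operatorname{rank}_k(\hat W)\le r_k+\frac{Cr}{\log(n/r)}. \tag{4}
$$
*Furthermore, $\lambda\ge(1-C\omega^2)\,\sigma\ell$ and $\|\hat W-W^0_\lambda\|_F\le\eta\le C\sigma\sqrt{r^K+nr}$.*

The excess in (4) is $o(r)$ when $r=o(n)$. When $r$ is at most a small multiple of $\log n$, the excess is less than one, so $\operatorname{rank}_k(\hat W)\le r_k$.

*Proof.* By scaling, take $\sigma=1$. Put $s=\max_ks_k$. Note that $n\ge1/c$, so choosing $c$ small also makes $n$ large. Throughout, $E_k$ and $Z_k$ come from (1) for $R=(Y-\hat W)/\lambda$.

**Step 1: one small rank forces all ranks to be $O(r)$.** Fix a mode $j$. Let $P$ project mode $j$ onto the orthogonal complement of $\operatorname{col}_j(\hat W)+\operatorname{col}_j(W^*)$. Then $PG=P(Y-\hat W)$, which has norm at most $\lambda\sqrt N/\ell$ by Lemma 1. Assumption 1 and $N\ge n^3$ give
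$$
\lambda/\ell\ \ge\ \big(1-(s_j+r)/n\big)_+^{1/2}-Cn^{-1/2}. \tag{5}
$$

Suppose that $s_j<\delta n$, where $\delta\le1/4$ is chosen below and $c\le\delta$ is small. Then $\lambda\ge\ell/2$. All the subspaces defining $\bar P$ have dimension at most $\min(s+r,\kappa n)$, and the $j$th has dimension at most $2\delta n$. Therefore
$$
\eta\le C\sqrt{(s+r)(\delta n^{K-1}+n)}\le C\lambda\sqrt{\delta(s+r)}.
$$
Fix $\delta$ so that the last expression is at most $\lambda\sqrt{s+r}/(2K)$. Then (2) gives $\sqrt s\le\frac12(\sqrt s+\sqrt r)+K\sqrt r$, so $s\le(2K+1)^2r$. Returning to (5) and (3), we obtain
$$
\lambda\ge(1-C\omega^2)\ell,\qquad \eta\le C\sqrt{r^K+nr}\le C\lambda r/\sqrt n. \tag{6}
$$

**Step 2: if all ranks are at least $\delta n$, they are all full.** Suppose otherwise. Choose a mode $k$ with the largest deficiency $d=n_k-s_k\ge1$, and set
$$
U_k=\operatorname{col}_k(\hat W)^\perp,\qquad U_j=\operatorname{col}_j(\hat W)\cap\operatorname{col}_j(W^*)^\perp\quad(j\ne k).
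$$
The projection $P_U$ annihilates $W^*$, $\hat W$, every $E_j$, and every $Z_j$ with $j\ne k$. Hence $P_UG=(\lambda/K)P_UZ_k$, which has norm at most $(\lambda/K)\sqrt d$.

For $j\ne k$, the space $U_j$ has dimension at least $s_j-r$. By the choice of $k$, its codimension is at most $d+r\le2dr$. Applying Assumption 1 and dividing by $\sqrt d$ gives
$$
\frac\lambda K\ge\prod_{j\ne k}(s_j-r)^{1/2}-C\sqrt{nr}.
$$

Put $D=\prod_js_j$, and let $o(1)$ denote terms that vanish uniformly as $c\to0$ with $\delta$ fixed. Because $K\ge3$, we have $D/s_k\ge\delta^{K-1}n^2$, while $nr\le cn^2$. Thus
$$
\lambda/K\ge(1-o(1))\sqrt{D/s_k}.
$$
On the other hand, Assumption 1 gives
$$
\eta\le\prod_j(s_j+r)^{1/2}+Cn\le(1+o(1))\sqrt D.
$$
Substituting both bounds into (2) yields $\sum_js_j\le(1+o(1))s_k$. But $\sum_js_j\ge(1+\delta/\kappa)s_k$, a contradiction for small $c$.

**Step 3: the excess rank.** By Steps 1 and 2, a solution that is not of full rank satisfies $s\le Cr$ and (6). Fix a mode with $e=s_k-r_k\ge1$. Let $\hat W_{(k)}=U\Sigma V^\top$ be a compact singular value decomposition, and put $\mu=\lambda/K$.

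For $j\ne k$, the matrix $(E_j)_{(k)}$ is $\hat W_{(k)}$ multiplied on the right by a positive semidefinite matrix. Also, for any tensor $X$, the matrix $U^\top X_{(k)}V$ depends only on $P_{\hat W}X$. Lemma 1 therefore gives
$$
U^\top Y_{(k)}V=\Sigma+\mu I+\mu\Sigma B,\qquad B\succeq0,\qquad\|\Sigma B\|_F\le(K-1)\sqrt s. \tag{7}
$$
Define
$$
T=(\Sigma+\mu I)^{-1}U^\top Y_{(k)}V=I+\mu(\Sigma+\mu I)^{-1}\Sigma B.
$$
A positive diagonal matrix times $B$ has nonnegative eigenvalues, so $\det T\ge1$. By (7), $\|T\|_F^2\le K^2s\le Cr$.

Since $Y=W^*+G$, the matrix $T$ is within Frobenius distance $\eta/\mu$ of a matrix of rank at most $r_k$. By (6), its decreasingly ordered singular values $t_i$ satisfy $\sum_{i>r_k}t_i^2\le Cr^2/n$. Using $x\le\exp x$ on each factor, we find
$$
1\le\prod_it_i^2\le\exp\Big(\sum_{i\le r_k}t_i^2\Big)\Big(\frac rn\Big)^e\exp\Big(\frac nr\sum_{i>r_k}t_i^2\Big)\le\Big(\frac rn\Big)^e\exp(Cr).
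$$
This proves (4). Together with (6) and Lemma 2, it establishes (L).

**Step 4: full rank requires $\lambda\le(1+C\omega)\ell$.** Suppose that $\hat W$ has full rank. Its singular values may lie on widely different scales, so we test the optimality condition at every scale.

Let $\sigma_{ki}>0$ be the singular values of $\hat W_{(k)}$. For $\theta>0$, let $P_k$ project mode $k$ onto the left singular vectors with $\sigma_{ki}>\theta$. Put
$$
Q_k=I-P_k,\qquad P^\theta=\prod_kP_k,\qquad S(\theta)=\sum_k\|(Q_k\hat W)_{(k)}\|_{S_1}=\sum_{k,i:\,\sigma_{ki}\le\theta}\sigma_{ki}.
$$
The operator $I-P^\theta-Q_k$ is positive semidefinite and commutes with $\Gamma_k$. Consequently,
$$
\langle Y-\hat W,(I-P^\theta)\hat W\rangle\ge\frac\lambda K\sum_k\langle E_k,Q_k\hat W\rangle=\frac\lambda KS(\theta). \tag{8}
$$

Set $u=\sqrt{nr}$, and suppose that each mode has at most $u$ singular values above $\theta$. Taking one of the subspaces in Assumption 1 to be a line gives
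$$
\|G_{(k)}\|_{S_\infty}\le\sqrt{N/n_k}+C\sqrt n,\qquad
\|(P_kG)_{(j)}\|_{S_\infty}\le C\sqrt{un^{K-2}}\le C\omega\ell\quad(j\ne k).
$$
With the weights $a_k=\sqrt{n_k}/\sum_j\sqrt{n_j}$, we have the telescoping identity
$$
I-P^\theta=\sum_ka_k\Big(Q_k+\sum_{j\ne k}Q_jP_k\prod_{i<j,\ i\ne k}P_i\Big).
$$
Apply the matrix Hölder inequality to each term, in the mode that carries $Q$. Since $a_k\sqrt{N/n_k}=\ell/K$, this gives
$$
\langle G,(I-P^\theta)\hat W\rangle\le\frac{\ell'}KS(\theta),\qquad \ell'=(1+C\omega)\ell. \tag{9}
$$
The same weights show that $\Omega^*(G)\le K\max_k a_k\|G_{(k)}\|_{S_\infty}\le\ell'$.

We may assume that $\lambda>\ell'$. Put $\Delta=\hat W-W^*$. By mode-$k$ decomposability [15, Eqs. (4)–(5)], there is an orthogonal splitting $\Delta_{(k)}=\Delta_k'+\Delta_k''$ with $\operatorname{rank}\Delta'_k\le2r$ and $\|W^*_{(k)}+\Delta''_k\|_{S_1}=\|W^*_{(k)}\|_{S_1}+\|\Delta''_k\|_{S_1}$. The subgradient inequality and $\Omega^*(G)\le\lambda$ give
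$$
\|\Delta\|_F^2\le\lambda\big(\Omega(\Delta)+\Omega(W^*)-\Omega(\hat W)\big)\le\frac{2\lambda}K\sum_k\|\Delta_k'\|_{S_1}\le\lambda\sqrt{8r}\,\|\Delta\|_F. \tag{10}
$$

The function $\nu(\theta)=\sum_{k,i}\min(1,\sigma_{ki}/\theta)$ decreases continuously from $\sum_kn_k$ to zero. Choose $\theta_0$ with $\nu(\theta_0)=u$. At most $u$ singular values exceed $\theta_0$, so (8) and (9) give
$$
\frac{\lambda-\ell'}KS(\theta)\le-\langle\Delta,(I-P^\theta)\hat W\rangle\qquad(\theta\ge\theta_0).
$$
Integrate against $d\theta/\theta^2$. Since $\int_{\theta_0}^\infty S(\theta)\theta^{-2}d\theta=\nu(\theta_0)$, we obtain
$$
\frac{\lambda-\ell'}K\,u\le\|\Delta\|_F\|H\|_F,\qquad H=\int_{\theta_0}^\infty(I-P^\theta)\hat W\,\frac{d\theta}{\theta^2}.
$$

In the product basis of left singular vectors, the $(i_1,\dots,i_K)$ entry of $H$ is that of $\hat W$ divided by $\max(\theta_0,\min_k\sigma_{ki_k})$. In this basis, slice $i$ of $\hat W$ in mode $k$ has norm $\sigma_{ki}$. Hence
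$$
\|H\|_F^2\le\sum_{k,i}\min(1,\sigma_{ki}/\theta_0)^2\le u.
$$
By (10), $\lambda-\ell'\le K\lambda\sqrt{8r/u}=\sqrt8K\omega\lambda$. This proves (F). For small $c$, the right side of (4) is less than $n$, so the alternatives are exclusive. ∎

### 3.2 Noisy Tensor Decomposition

Now let $G$ have independent standard Gaussian entries.

**Lemma 3.** *Assumption 1 holds with probability at least $1-e^{-n}$, with $C_0$ depending only on $K$ and $\kappa$.*

*Proof.* Fix the dimensions $u_k$, and put
$$
D=\prod_ku_k,\qquad J=n+n\sum_k\min(u_k,n_k-u_k),\qquad X_U=\|P_UG\|_F^2-D.
$$
Use the metric $\rho(U,U')=\sum_k\|P_{U_k}-P_{U'_k}\|_{S_\infty}$. A volume argument, applied to orthonormal frames of $U_k$ or $U_k^\perp$, gives $2^{-i}$-nets of size at most $\exp(C(i+1)J)$ for all $i\ge0$.

The operator $P_U-P_{U'}$ has trace zero, spectral norm at most $\rho$, and Frobenius norm at most $\sqrt{2D}\rho$. The Hanson–Wright inequality [11] gives
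$$
\Pr\big\{|X_U-X_{U'}|>C\rho(\sqrt{Dt}+t)\big\}\le2e^{-t}.
$$
It also gives this bound for $|X_U|$, with $\rho$ replaced by 1.

Apply these bounds to the coarsest net and to the links between successive nets, taking $t=C'(i+1)J$ at level $i$. Summing over the levels yields $\sup_U|X_U|\le C(\sqrt{DJ}+J)$. For large $C'$, the failure probabilities sum to at most $e^{-n}$ over all levels and all of the at most $(\kappa n+1)^K$ dimension vectors. Finally, use $|x-\sqrt D|\le\min(|x^2-D|/\sqrt D,\ |x^2-D|^{1/2})$ for $x\ge0$. ∎

On this single event, Theorem 1 holds for all signals, noise levels and regularization constants at once. In particular, no data-dependent choice of $\lambda$ escapes the gap. We can now say when the path contains a nontrivial decomposition.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon,K,\kappa$, such that the following holds when $1\le r\le c_\varepsilon\sqrt n$. With probability at least $1-e^{-n}$, for every $W^*\neq0$ with ranks $r_k\le r$:*

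1. *If $\Omega^*(W^*)\le(1-\varepsilon)\sigma\ell$, then for every $\lambda>0$ the solution is zero or has full rank.*
2. *If $\Omega^*(W^*)\ge(1+\varepsilon)\sigma\ell$, then the solution at $\lambda=(1+\varepsilon/2)\sigma\ell$ is nonzero and satisfies (4).*
3. *If $\lambda\ge(1+\varepsilon)\sigma\ell$ and the $r_k$th singular value of $(W^0_\lambda)_{(k)}$ is at least $\varepsilon\sigma\ell$ for every $k$, then $\hat W$ has ranks exactly $(r_1,\dots,r_K)$.*

*Proof.* We work on the event of Lemma 3. In alternative (L), the restriction on $r$ gives
$$
\sqrt r\,\eta\le Cc_\varepsilon\sigma\ell. \tag{11}
$$
By Lemma 2, $\hat W=0$ exactly when $\Omega^*(W^*+\sigma\bar PG)\le\lambda$. This dual norm differs from $\Omega^*(W^*)$ by at most $\eta$.

For small $c_\varepsilon$, claim 1 follows because (L) requires $\lambda\ge(1-C\omega^2)\sigma\ell$. Claim 2 follows because the stated $\lambda$ excludes (F).

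In claim 3, (F) is again excluded. Since $\|\hat W-W^0_\lambda\|_F\le\eta<\varepsilon\sigma\ell$, we have $s_k\ge r_k$. Suppose that $s_k>r_k$, and let $(u,v)$ be the singular vectors of $\hat W_{(k)}$ for its smallest positive singular value. That value is at most $\eta$, so $\|u^\top(W^0_\lambda)_{(k)}\|_2\le2\eta$.

The projection of $u$ onto $\operatorname{col}_k(W^0_\lambda)=\operatorname{col}_k(W^*)$ thus has norm at most $2\eta/(\varepsilon\sigma\ell)$. Writing $Y=\sigma G+W^0_\lambda+(W^*-W^0_\lambda)$ and using (11), we get
$$
u^\top Y_{(k)}v\le\eta+2\eta+\frac{2\eta}{\varepsilon\sigma\ell}\lambda\sqrt r<\frac\lambda K.
$$
This contradicts (7), in which every diagonal entry is at least $\lambda/K$. ∎

The regularization prescribed in [15] falls in alternative (L). The error bound there has order $\sigma\sqrt{rn^{K-1}}$. Theorem 1 shows that the estimate lies within $C\sigma\sqrt{r^K+nr}$ of the deterministic tensor $W^0_\lambda$. Any error beyond this smaller amount is therefore shrinkage bias inside the true core.

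### 3.3 Random Gaussian Design

We now fix $W^*$ and observe $y_i=\langle X_i,W^*\rangle+\sigma\epsilon_i$ for $i=1,\dots,M$. The entries of the $X_i$ and the $\epsilon_i$ are independent standard Gaussians. Write $\mathfrak X(W)=(\langle X_i,W\rangle)_i$. We consider
$$
\min_W\ \tfrac12\|y-\mathfrak X(W)\|_2^2+\lambda\Omega(W) \tag{12}
$$
and, when $\sigma=0$,
$$
\min_W\ \Omega(W)\quad\text{subject to}\quad\mathfrak X(W)=y. \tag{13}
$$
If there are several solutions, $\hat W$ denotes the one of least Frobenius norm.

We reduce these problems to denoising through Gordon's auxiliary problem [5, 13]. The usual comparison works with objective values, which cannot detect rank. We therefore use a version for arbitrary events. Its proof is a Kac–Rice computation in the spirit of [1], with a determinant identity from [9]. We include it for completeness and claim no novelty for it.

**Lemma 4.** *Let $h:\mathbb R^d\to(-\infty,\infty]$ be proper, lower semicontinuous and strongly convex. Let $A\in\mathbb R^{M\times d}$ and $g\in\mathbb R^d$ be standard Gaussian. Let $\hat x$ and $\tilde x$ minimize, respectively,*
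$$
\tfrac12\|Ax\|_2^2+h(x)\qquad\text{and}\qquad\tfrac12\big(\sqrt M\|x\|_2+\langle g,x\rangle\big)_+^2+h(x).
$$
*Then $\Pr(\hat x\in\mathcal S)\le4\sqrt M\,\Pr(\tilde x\in\mathcal S)$ for every Borel set $\mathcal S$.*

*Proof.* It suffices to prove $\mathbb E\phi(\hat x)\le4\sqrt M\,\mathbb E\phi(\tilde x)$ for bounded continuous $\phi\ge0$. This inequality survives almost sure limits. Write $h$ as a positive quadratic plus a convex function, and approximate the latter by mollified Moreau envelopes. Both minimizers converge, so we may assume that $h$ is smooth.

Let $F$ and $\tilde F$ be the gradients of the two objectives. Both are homeomorphisms of $\mathbb R^d$. Fix $x\ne0$, and put $m=\sqrt M$, $w=x/\|x\|_2$ and $\Pi=I-ww^\top$.

Decomposing $A$ along $w$ and along $Aw$ gives
$$
F(x)=\nabla h(x)+\|x\|_2\,qb,\qquad DF(x)=T+\sum_{i=1}^{M-1}\xi_i\xi_i^\top,
$$
where $b=qw+\xi_0$ and $T=\nabla^2h(x)+bb^\top$. Here $q=\|Aw\|_2$ has the $\chi_M$ density $p_M$. The vectors $\xi_i\sim\mathcal N(0,\Pi)$ are independent of each other and of $q$.

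For the second objective, take $q=m+\langle g,w\rangle\sim\mathcal N(m,1)$ and $\xi_0=\Pi g$. When $q>0$, the same formula gives $\tilde F(x)$, and $D\tilde F(x)=T+mq\Pi$.

Write $\det(T+z\Pi)=\sum_j\alpha_jz^j$, where $\alpha_j\ge0$. Adding one $\xi_i\xi_i^\top$ and averaging applies $1+d/dz$ to this polynomial. Since $z^i/i!\le e^z$, for every $z>0$ we have
$$
\mathbb E[\det DF(x)\mid q,\xi_0]=\sum_{j<M}\frac{(M-1)!}{(M-1-j)!}\alpha_j\le\Gamma(M)\,e^zz^{1-M}\det(T+z\Pi).
$$
Take $z=mq$. Then
$$
p_M(q)\,\Gamma(M)\,e^{mq}(mq)^{1-M}=C_M\frac{e^{-(q-m)^2/2}}{\sqrt{2\pi}},
$$
where Stirling's bounds give
$$
C_M=\sqrt{2\pi}\,2^{1-M/2}e^{M/2}M^{(1-M)/2}\frac{\Gamma(M)}{\Gamma(M/2)}\le2\sqrt\pi\,e^{1/12}\sqrt M\le4\sqrt M.
$$
Thus, for every measurable $\psi\ge0$,
$$
\mathbb E[\psi(F(x))\det DF(x)]\le4\sqrt M\,\mathbb E[\psi(\tilde F(x))\det D\tilde F(x)\,1_{q>0}].
$$
Multiply by $\phi(x)$, integrate over $x$, and change variables on both sides:
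$$
\int\psi(v)\,\mathbb E\phi(F^{-1}(v))\,dv\le4\sqrt M\int\psi(v)\,\mathbb E\phi(\tilde F^{-1}(v))\,dv.
$$
Both expectations are continuous in $v$. Letting $\psi$ concentrate at zero finishes the proof. ∎

**Theorem 3.** *Let $1\le r\le cn$ and $M\ge1$. Each of the following holds with probability at least $1-8\sqrt Me^{-n}$.*

1. *For given $\sigma\ge0$ and $\lambda>0$, the solution of (12) equals $W^*$, or has full rank, or satisfies*
$$
\operatorname{rank}_k(\hat W)\le\min\Big\{r_k+\frac{Cr}{\log(n/r)},\ \frac{CM}{n^{K-1}}\Big\}\quad\text{for all }k.
$$
2. *The solution of the noiseless problem (13) equals $W^*$ or has full rank.*

*Proof.* Put $\Delta=W-W^*$ and $x=(-\operatorname{vec}\Delta,\sigma)$. Then $y-\mathfrak X(W)=Ax$ for a standard Gaussian matrix $A$. Write $g=(\operatorname{vec}G,g_0)$ and
$$
t(W)=\sqrt M\sqrt{\|\Delta\|_F^2+\sigma^2}-\langle G,\Delta\rangle+\sigma g_0.
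$$
The auxiliary problem for (12) minimizes $\frac12t(W)_+^2+\lambda\Omega(W)$. The one for (13) minimizes $\Omega(W)$ subject to $t(W)\le0$.

Apply Lemma 4 with $h=\lambda(\Omega(W)+\zeta\|W\|_F^2)$ on the hyperplane $x_{N+1}=\sigma$, and $h=\infty$ elsewhere. For (12), let $\zeta\to0$. For (13), let $\lambda\to0$ and then $\zeta\to0$. The minimizers converge to the least-norm solutions. It therefore suffices to study the auxiliary solution $\tilde W$ outside an event of probability $2e^{-n}$.

We may suppose that $\tilde W\notin\{0,W^*\}$. Indeed, zero is allowed in claim 1, and it is almost surely infeasible in (13) unless $W^*=0$. We also assume the event of Lemma 3.

Now let $\Delta=\tilde W-W^*$ and $\tau=\sqrt{(\|\Delta\|_F^2+\sigma^2)/M}>0$. Then $\nabla t(\tilde W)=(\Delta-\tau G)/\tau$. Since $0\notin\partial\Omega(\tilde W)$, the optimality conditions give
$$
\tilde W=\operatorname{prox}_{\lambda'}(W^*+\tau G)\quad\text{for some }\lambda'>0.
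$$
In the constrained case, Slater's condition holds almost surely, because a feasible $\Delta\ne0$ forces $\|G\|_F\ge\sqrt M$ and equality has probability zero. The multiplier is positive, so there we also have $t(\tilde W)=0$.

Theorem 1 is uniform in $\tau$ and $\lambda'$, so it applies. Suppose that (L) holds, and let $s\in[1,Cr]$ be the largest rank of $\tilde W$. By Lemma 1, (3) and $\lambda'\ge\tau\ell/2$,
$$
\frac{\tau\ell\sqrt s}{2K}\le\|P_{\tilde W}(\tau G-\Delta)\|_F\le\tau\Big(\frac{C\ell s}{\sqrt n}+\sqrt M\Big).
$$
Since $s/n$ is small, this gives
$$
\sqrt M\ge\frac{\ell\sqrt s}{4K}. \tag{14}
$$
Together with (4), this proves claim 1.

For claim 2, fix for each $j\ge1$ a best Frobenius approximation $W_j$ of $W^*$ with all ranks at most $j$. Only the indices $j<r$ can have $W_j\ne W^*$. Hence, outside an event of probability $re^{-2n}\le e^{-n}$,
$$
\langle G,W_j-W^*\rangle\le2\sqrt n\,\|W_j-W^*\|_F\quad\text{for all }j.
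$$
We have $\|W_s-W^*\|_F\le\|\Delta\|_F$. So $\tilde W-W_s$ has norm at most $2\|\Delta\|_F$ and ranks at most $2s$. By $t(\tilde W)=0$, (3) and $\ell\ge n$,
$$
\sqrt M=\frac{\langle G,\Delta\rangle}{\|\Delta\|_F}\le\frac{C\ell s}{\sqrt n}+2\sqrt n\le\frac{C'\ell s}{\sqrt n}.
$$
This contradicts (14) when $c$ is small, so $\tilde W$ has full rank. ∎

Claim 2 holds below, at and above the recovery threshold. For a low-rank signal, one vanishing singular value in one unfolding of the output thus certifies exact recovery, up to the stated error probability.

## 4 Examples

We illustrate the theory with three cases that can be worked out analytically.

### 4.1 Pure noise

Take $W^*=0$, $r=1$ and $n$ large. With high probability, the solution is zero for $\lambda\ge\sigma\Omega^*(G)$ and has full rank for *every* smaller $\lambda$. All components enter the path at the same instant.

Theorem 1 also gives $\Omega^*(G)=(1+O(n^{-1/4}))\ell$. The harmonic-mean bound implicit in the proof of [15, Lemma 1] is therefore asymptotically exact for Gaussian noise.

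### 4.2 Orthogonal signals

Let $W^*=\beta\sum_{i=1}^ru_i^{(1)}\otimes\cdots\otimes u_i^{(K)}$, with orthonormal factors in each mode and $r=o(\sqrt n)$. Every nonzero singular value of every unfolding equals $\beta$. Hence $\Omega^*(W^*)=\beta$ and $W^0_\lambda=(1-\lambda/\beta)_+W^*$. Theorem 2 shows that rank recovery has a sharp threshold at
$$
\frac\beta\sigma=\frac{K\sqrt N}{\sum_k\sqrt{n_k}},
$$
which is $n^{(K-1)/2}$ for equal dimensions. Above it, a deterministic $\lambda$ recovers all the ranks. Below it, every $\lambda$ gives zero or full rank.

For $r=1$, soft-thresholding a single unfolding already gives a rank-one matrix with an accurate left factor when $\beta/\sigma\gg n^{K/4}$ [20]. Adding the other penalties thus raises the signal strength needed for any nonzero rank-deficient output by a factor of order at least $n^{(K-2)/4}$.

### 4.3 Matrices

The restriction $K\ge3$ is necessary. For $K=2$, the singular values of $Y$ are almost surely distinct and positive, so soft-thresholding visits every rank. Also, problem (13) with $M=1$ and $W^*\ne0$ returns a multiple of the leading singular component of $X_1$. This solution has rank one and is almost surely wrong.

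## 5 Conclusion

For three or more modes, convex tensor decomposition either stays essentially within the true ranks or gives up rank reduction in all modes at once. We have located the jump, found the signal strength needed for a nontrivial decomposition, and shown that a rank-deficient output certifies exact recovery from noiseless Gaussian measurements.

Our results require comparable dimensions and a small ratio $r/n$, and we have not optimized the constants or tested them numerically. We do not know whether the excess term in (4) is necessary, or whether the relative width $(r/n)^{1/4}$ of the transition can be reduced. Tensor completion is not covered, and it would be useful to know whether the same gap holds for sampled entries.
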